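# NAMING A BLOCKER WITHOUT CERTIFYING IT: THE FINITE-CONFIDENCE COST OF AUDITING AN UNSTABLE MATCHING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An auditor can reliably name a blocking pair before it has learned that any particular pair blocks. With Gaussian feedback from deployed matchings, the known cost of this task is $T\log(1/\delta)$ rounds as $\delta\downarrow0$, where $T$ depends on the best single blocker. We determine the cost up to universal constants for every strict unstable market and every $\delta\le1/20$. The benchmark ranges over auditors that are correct on all strict markets but may be tuned to the given one. Its value is set by a maximum-weight matching of blockers. At fixed confidence it can be smaller than $T$ by order $\sqrt n$, and by no more. For $k\to\infty$ disjoint blockers with equal gains and $\delta=k^{-\beta}$, we find the exact leading constant, which has transitions at $\beta=1/2$, $1$ and $2$. An untuned auditor also achieves a polynomial saving when all gains are small, positive and within a fixed ratio.

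**Keywords:** Stable matching; multiple correct answers; finite-confidence lower bounds; matching feedback; sparse mixtures.

## 1 INTRODUCTION

A stability audit either accepts a supplied matching or names two agents who would rather be matched to each other. Anonymous (2026) studies this task when each round deploys a perfect matching and reveals noisy utilities on its edges. On a fixed unstable market, the optimal cost is asymptotic to $T\log(1/\delta)$. Here $T=8/\gamma_*^2$, and $\gamma_*$ is the largest value, over blockers, of the smaller gain. One partner swap attains this rate, so the other blockers appear to be useless.

At a given confidence they can matter a great deal. Suppose $n$ disjoint pairs each have small gains $(\Delta,\Delta)$. Resolving the signs of one pair takes order $\Delta^{-2}$ rounds. A deployment observes all these pairs together, however, and order $\Delta^{-2}/(\delta\sqrt n)$ rounds suffice to notice if a $\delta$ fraction of them fail to block. The auditor can then name a random pair. It meets the error guarantee on every market, although it knows almost nothing about that pair individually.

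We determine how far this idea goes. Theorem 3.1 gives matching upper and lower bounds for every strict unstable market and every $\delta\le1/20$. Theorem 3.3 gives the exact constant for equal disjoint blockers. The upper bounds in both theorems use the market as an untrusted guess. Theorem 4.1 obtains a polynomial saving without a guess when all gains are positive and comparable. Proposition 4.2 shows that the guard and tracker of Anonymous (2026) cannot obtain this saving.

**Relation to prior work.** The model and the time $T$ are from Anonymous (2026). Its lower bound applies the asymptotic theory of Degenne & Koolen (2019), and our results are consistent with it. When the correct answer is unique, the characteristic time also gives a finite-confidence lower bound (Garivier & Kaufmann, 2016; Jourdan et al., 2021). For several correct answers, Garivier & Kaufmann (2021) study overlapping hypotheses and Poiani et al. (2026) bound the cost of sticky tracking. The closest lower bound is that of Li & Cheung (2026) for finding one of $m$ good arms by scalar queries. It includes a search cost and assumes $\delta<\min\{10^{-8},1/(64m^2)\}$. We treat parallel observations, with no relation imposed between $\delta$ and the number of answers.

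Several ingredients come from statistics. The $\sqrt n$ gain of a quadratic test is classical (Baraud, 2002). Sparse priors, tail counts and their detection boundary are due to Ingster (1997) and Donoho & Jin (2004). We use Hermite moment estimates as in Cai & Low (2011). Pooled evidence appears in sequential testing (Kaufmann et al., 2018), in counting non-null effects (Brennan et al., 2020), and in familywise error control (Finner & Gontscharuk, 2009; Rosset et al., 2022). What is new here is the instance-wise cost of naming one witness, its lower bound under adaptive deployments, and the phase curve produced by requiring two positive gains.

## 2 PRELIMINARY

Throughout, $0<\delta\le1/20$ and $\ell=\log(1/\delta)$, with natural logarithms. The standard normal upper tail is $\bar\Phi$, and $x_+=\max\{x,0\}$. The relation $\asymp$ hides universal positive constants.

### 2.1 MARKETS, OBSERVATIONS, AND AUDITORS

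The sides $A$ and $B$ each have $n\ge2$ agents. A market $\theta=(u,v)$ assigns utilities $u_{ij}$ and $v_{ji}$ to the endpoints of edge $(i,j)$. Label the agents so that the supplied matching $M$ is the identity. A candidate pair $p=(i,j)$, $i\ne j$, has gains
$$g_p^A=u_{ij}-u_{ii},\qquad g_p^B=v_{ji}-v_{jj}.$$
In each difference, we call the first term the *candidate utility* and the second the *partner utility*. The pair is a *blocker* if both gains are positive. A market is *unstable* if it has a blocker, and *strict* if no gain is zero.

A round deploys any perfect matching. Every agent reports its utility for the deployed partner, plus independent $\mathcal N(0,1)$ noise. An auditor may adapt and randomize. After $\tau$ rounds it returns `stable` or names a pair. It is *$\delta$-correct* if, on every strict market, it stops almost surely and errs with probability at most $\delta$. Naming a nonblocker is an error, as is returning `stable` on an unstable market. Define
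$$V(\theta,\delta)=\inf\{\mathbb E_\theta\tau:\ \text{the auditor is $\delta$-correct}\}.$$
Thus $V$ is the largest lower bound at $\theta$ that holds for every $\delta$-correct auditor.

For a blocker $p$, let $\gamma_p\le\bar\gamma_p$ be its two gains, belonging to its *weak* and *strong* endpoints. Put $\gamma_*=\max_p\gamma_p$ and $T=8/\gamma_*^2$. Theorems 3.5 and 4.2 of Anonymous (2026) give $V(\theta,\delta)/\ell\to T$ as $\delta\downarrow0$, for each fixed strict unstable $\theta$. Our proofs use only one result of that paper: $\delta$-correct auditors exist (its Theorem 4.1).

### 2.2 PACKINGS AND POOLED TIME

A *packing* is a set of candidate pairs, no two of which share an agent.

**Definition 2.1 (Pooled time).** For a blocker $p$ of $\theta$ and $t>0$, set
$$a_p(t)=\sqrt t\,\gamma_p,\qquad b_p(t)=\min\{\sqrt t\,\bar\gamma_p,\sqrt\ell\},\qquad \omega_p(t)=a_p(t)^4e^{a_p(t)b_p(t)}.$$
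Let $W(t)$ be the maximum of $\sum_{p\in L}\omega_p(t)$ over packings $L$ of blockers. The *pooled time* $t^*=t^*(\theta,\delta)$ is the solution of
$$W(t^*)=\delta^{-2}.$$

On an unstable market, $W$ increases continuously and strictly from zero to infinity. Hence $t^*$ is well defined. It can be found by bisection, with one assignment problem per step.

A *batch of size $m$* on a packing $L$ deploys $M$ for $m$ rounds and a perfect matching containing $L$ for $m$ rounds. Subtracting sample means and multiplying by $\sqrt{m/2}$ gives
$$Y_p^s\sim\mathcal N\big(\sqrt{m/2}\,g_p^s,\,1\big),\qquad p\in L,\ s\in\{A,B\}.$$
These variables concern different agents and are independent.

## 3 THE FINITE-CONFIDENCE COST OF A WITNESS

### 3.1 EVERY UNSTABLE MARKET

**Theorem 3.1 (Witness cost).** *For every strict unstable market and every $\delta\le1/20$,*
$$V(\theta,\delta)\asymp1+t^*(\theta,\delta).$$

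**Why fourth powers and an exponential?** The lower bound randomly transfers utility between the endpoints of each blocker. Transfers in opposite directions are equally likely, so their first-order evidence cancels. A transfer of small standardized size $a$ and probability $\epsilon$ therefore reveals information of order $\epsilon^2a^4$.

A sufficiently large transfer in either direction destroys the blocker. Noise that makes one direction less plausible makes the other more plausible. Selecting a lucky pair can thus reduce its posterior error by only a factor $e^{O(ab)}$. Matching feasibility then bounds the total information by the weight of a packing. Appendix A proves both bounds and the following consequences.

**Corollary 3.2 (Range of the improvement).** *Under the assumptions of Theorem 3.1:*

1. *Let $\Sigma$ be the maximum of $\sum_{p\in L}\gamma_p^4$ over packings of blockers. Then*
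$$T/(8\sqrt n)\le\Sigma^{-1/2}\le t^*\le\delta^{-1}\Sigma^{-1/2}.$$
2. *If every blocker has gains $(\Delta,\Delta)$ and the largest packing of blockers has size $k$, then*
$$V(\theta,\delta)\asymp1+\frac1{\Delta^2}\log\Big(1+\frac1{\delta\sqrt k}\Big).$$
3. *If $n\le\delta^{-(2-\eta)}$ for some $\eta>0$, then $\eta^2T\ell/200\le t^*\le T\ell/2$.*

At fixed confidence, a fourth-power norm replaces the largest weak gain. The saving over $T$ is at most of order $\sqrt n$, and part 2 attains it when $k=n$ and $\Delta\le n^{-1/4}$. Part 3 shows that $T\ell$ gives the right order, apart from the first round, once $\delta$ is polynomially smaller than $n^{-1/2}$.

The strong gain also matters, although $T$ ignores it. Take exactly $k=\delta^{-2}$ blockers, all disjoint. Gains $(\Delta,\Delta)$ give $t^*\asymp\Delta^{-2}$. For gains $(\Delta,\ell\Delta)$, the number $x=\Delta\sqrt{t^*\ell}$ solves $x^4e^x=\ell^2$, so $t^*\asymp\Delta^{-2}(\log\ell)^2/\ell$. These two markets have the same $T$.

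### 3.2 EXACT CONSTANTS FOR DISJOINT BLOCKERS

**Theorem 3.3 (Phase curve).** *Fix $\beta>0$. For each $k$, let $\theta_k$ be a strict market whose set of blockers is a packing of size $k$. Suppose every blocker has gains $(\Delta_k,\Delta_k)$ with $\Delta_k\le1$, and write $T=8/\Delta_k^2$. Then*
$$\lim_{k\to\infty}\frac{V(\theta_k,k^{-\beta})}{T\log k}=r^*(\beta):=
\begin{cases}
0,&0<\beta\le1/2,\\
(\beta-1/2)/4,&1/2\le\beta\le1,\\
\beta^2/8,&1\le\beta\le2,\\
\big(\sqrt\beta-\sqrt{1/2}\big)^2,&\beta\ge2.
\end{cases}$$

**Reading the curve.** The single-witness formula would predict $r^*(\beta)=\beta$. The true value is smaller for every finite $\beta$. The optimal rule counts pairs whose two residuals are both unusually large in absolute value. If this count is not excessive, it names a random counted pair with two positive residuals. At $\beta=1$, the best threshold reaches the most extreme residuals available among $k$ pairs. Beyond $\beta=2$, altering a single pair already gives the sharp lower bound. The proof is in Appendix B.

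*Table 1: Limiting optimal cost as a fraction of $T\log(1/\delta)$, for the markets of Theorem 3.3.*

| $\delta$ | $k^{-1/2}$ | $k^{-3/4}$ | $k^{-1}$ | $k^{-2}$ | $k^{-8}$ |
|---|---|---|---|---|---|
| Fraction | $0$ | $1/12$ | $1/8$ | $1/4$ | $9/16$ |

## 4 POOLED AND LOCAL AUDITORS

**Pooling intuition.** Algorithm 1 is the main step in the upper bound of Theorem 3.1. It treats $\theta$ as a guess. If the true market has weighted squared discrepancy $D$ from that guess, the selection step names a nonblocker with probability at most $\delta D$. An independent screen passes with probability $O(1/D)$. The product is $O(\delta)$ however wrong the guess is.

> **Algorithm 1** Pooled trial with guess $\theta$ and level $\delta$
>
> 1. Compute $t^*$ and a packing $L$ attaining $W(t^*)$. Evaluate $a_p,b_p,\omega_p$ at $t^*$. Set $q_p=\delta^2\omega_p$ and $\rho_p=\bar\Phi(b_p/2)/2$.
> 2. Draw two batches of size $\lceil8t^*\rceil$ on $L$. Subtract their means under $\theta$ to obtain $Z_p,Z'_p\in\mathbb R^2$, with the weak endpoint first.
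> 3. Compute the screen $S=\sum_{p\in L}\sqrt{q_p}\,(\|Z'_p\|^2-2)$.
> 4. Compute $F_p=(q_p/\rho_p)\mathbf 1\{Z_{p1}\ge b_p/2,\ Z_{p2}\ge0\}$ and $F=\sum_{p\in L}F_p$.
> 5. If $S\le4$ and $F\ge1/2$, name $p$ with probability $F_p/F$. Otherwise abstain.

When the gains are comparable, the data can replace the guess.

**Theorem 4.1 (Pooling without a guess).** *Fix $\delta\le1/20$, $K\ge1$, and an even integer $d\ge2$ with $(1-K^{-2})^d\le\delta/64$. There is a $\delta$-correct auditor, given only $M,\delta,K,d$, with the following guarantee. For every $n$, every $\Delta>0$, and every market in which both gains of all candidate pairs lie in $[\Delta,K\Delta]$,*
$$\mathbb E_\theta\tau\le C_{\delta,K,d}\,H\log\log(16H),\qquad H=1+\Delta^{-2}n^{-1/d}.$$

A suitable $d$ exists for every $K$. If $K\le1+\sqrt\delta/16$, then $d=2$ is allowed. At fixed $\delta$, the cost in that case is optimal up to the iterated logarithm, by Corollary 3.2.

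To compare with existing auditors, generate an infinite observation stream for each utility in advance. Call a $\delta$-correct auditor *witness-local* if there are budgets $\alpha_p$ with $\sum_p\alpha_p\le\delta$ and events $\mathcal C_{p,m}$ such that:

- $\mathcal C_{p,m}$ depends only on the first $m$ observations of each of the four utilities defining $p$'s gains;
- naming $p$ by round $m$ implies $\mathcal C_{p,m}$;
- $\mathcal C_{p,m}$ has probability at most $\alpha_p$ in every market where $p$ does not block.

The matching guard and tracker of Anonymous (2026) are witness-local. Their correctness proofs, in its Appendices B and D.1, give $\alpha_p=\delta/n^2$ and $\alpha_p=\delta/[n(n-1)]$ respectively.

**Proposition 4.2 (Local evidence and scalar queries).** *Let $\theta$ be strict and unstable.*

1. *Every witness-local auditor has $\mathbb E_\theta\tau\ge\ell/(4\max_p\gamma_p\bar\gamma_p)$, where $p$ ranges over blockers.*
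2. *If each query observes only one utility, every $\delta$-correct auditor uses at least $T\,\mathrm{kl}(1-\delta,\delta)$ queries in expectation, where $\mathrm{kl}$ is binary relative entropy.*

On the markets of Theorem 4.1, witness-local auditors therefore need at least $\ell/(4K^2\Delta^2)$ rounds. At $\Delta=n^{-1/(2d)}$ this is of order $n^{1/d}$, while the untuned auditor stops in a bounded expected number of rounds. Appendix C proves both results.

## 5 DISCUSSION

**Why the observation model matters.** The scalar characteristic time in Anonymous (2026) is $\min_p8(\gamma_p^{-2}+\bar\gamma_p^{-2})$, which is at most $2T$. By Proposition 4.2, it gives a finite-confidence lower bound up to a constant. The corresponding statement for deployments fails by order $\sqrt n$. The failure requires both parallel observations and evidence shared across witnesses.

**Scope.** Theorems 3.1 and 3.3 identify the best lower bound that holds for all auditors at a given market. They do not assert that one auditor attains it on all markets at once, since an untuned auditor may also have to locate the blockers. Theorem 4.1 is correct on all strict markets, but its speed guarantee needs positive, comparable gains. We have not optimized the constants in Theorems 3.1 and 4.1 and make no claim about performance on small markets.

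## REFERENCES

Anonymous. The stable discriminant and adaptive guards for auditing stable matchings. Submission to ICLR 2027, 2026.

Yannick Baraud. Non-asymptotic minimax rates of testing in signal detection. *Bernoulli*, 8(5), 2002.

Jennifer Brennan, Ramya Korlakai Vinayak, and Kevin Jamieson. Estimating the number and effect sizes of non-null hypotheses. In *ICML*, 2020.

T. Tony Cai and Mark G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39(2), 2011.

Rémy Degenne and Wouter M. Koolen. Pure exploration with multiple correct answers. In *NeurIPS*, 2019.

David Donoho and Jiashun Jin. Higher criticism for detecting sparse heterogeneous mixtures. *Annals of Statistics*, 32(3), 2004.

Helmut Finner and Veronika Gontscharuk. Controlling the familywise error rate with plug-in estimator for the proportion of true null hypotheses. *Journal of the Royal Statistical Society B*, 71(5), 2009.

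Aurélien Garivier and Emilie Kaufmann. Optimal best arm identification with fixed confidence. In *COLT*, 2016.

Aurélien Garivier and Emilie Kaufmann. Nonasymptotic sequential tests for overlapping hypotheses applied to near-optimal arm identification in bandit models. *Sequential Analysis*, 40(1), 2021.

Yuri I. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. *Mathematical Methods of Statistics*, 6(1), 1997.

Marc Jourdan, Mojmír Mutný, Johannes Kirschner, and Andreas Krause. Efficient pure exploration for combinatorial bandits with semi-bandit feedback. In *ALT*, 2021.

Emilie Kaufmann, Olivier Cappé, and Aurélien Garivier. On the complexity of best-arm identification in multi-armed bandit models. *Journal of Machine Learning Research*, 17(1), 2016.

Emilie Kaufmann, Wouter M. Koolen, and Aurélien Garivier. Sequential test for the lowest mean: From Thompson to Murphy sampling. In *NeurIPS*, 2018.

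Zitian Li and Wang Chi Cheung. Closing the gap on the sample complexity of 1-identification. arXiv:2601.15620, 2026.

Riccardo Poiani, Martino Bernasconi, and Andrea Celli. Non-asymptotic analysis of (sticky) track-and-stop. In *ICLR*, 2026.

Saharon Rosset, Ruth Heller, Amichai Painsky, and Ehud Aharoni. Optimal and maximin procedures for multiple testing problems. *Journal of the Royal Statistical Society B*, 84(4), 2022.

## A PROOFS OF THE WITNESS COST

### A.1 ELEMENTARY FACTS

The pooled time has three useful properties:
$$t^*\gamma_*^2\le4\ell,\qquad \omega_p(t)\le e^{5a_p(t)\sqrt\ell},\qquad t^*(\theta,\delta/\kappa)\le\kappa\,t^*(\theta,\delta)\quad(\kappa\ge1).\tag{1}$$
For the first, $a_p>2\sqrt\ell$ forces $b_p=\sqrt\ell$ and $\omega_p>\delta^{-2}$. The second uses $a^4\le e^{4a}$ and $\ell\ge1$. For the third, replacing $(t,\delta)$ by $(\kappa t,\delta/\kappa)$ multiplies each weight by at least $\kappa^2$.

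**Lemma A.1 (Boundary markets).** *For a $\delta$-correct auditor and any market, strict or not, the probability of naming a nonblocker by round $m$ is at most $\delta$. Also, $\mathbb P(\tau=0)\le2\delta$.*

*Proof.* Lower every candidate utility by $\eta$. For all sufficiently small $\eta>0$ the market is strict, and nonblockers remain nonblockers. The law of the first $m$ rounds converges in total variation as $\eta\downarrow0$, which proves the first claim.

The law of an answer given without observations does not depend on the market. Naming a pair is wrong on a stable market, and `stable` is wrong on an unstable one. Each therefore occurs at time zero with probability at most $\delta$. ∎

The next lemma charges information to the expected number of observations, even under adaptive sampling.

**Lemma A.2 (Stopped symmetric likelihood ratio).** *Let $S_j$ be a random walk from zero, adapted to a filtration $(\mathcal F_j)$, with $S_{j+1}-S_j$ standard normal and independent of $\mathcal F_j$. Let $N\le m$ be a stopping time and $R_j=\cosh(\lambda S_j)e^{-j\lambda^2/2}$. Then $\mathbb ER_N=1$ and*
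$$\mathbb E(R_N-1)^2\le\lambda^2\big(e^{m\lambda^2}-1\big)\,\mathbb EN.$$

*Proof.* The process $R$ is a martingale, so $\mathbb ER_N=1$. Put $y=\lambda^2$ and $H_j=\sinh(\lambda S_j)e^{-jy/2}$. Then
$$R_j^2+H_j^2=e^{-jy}\cosh(2\lambda S_j),\qquad R_j^2-H_j^2=e^{-jy}.$$
One step multiplies the first expression by $e^y$ in conditional mean, and the second by $e^{-y}$. Using $R_j^2\le1+H_j^2$, we obtain
$$\mathbb E[H_{j+1}^2-H_j^2\mid\mathcal F_j]\le\sinh y+(e^y-1)H_j^2,$$
$$\mathbb E[R_{j+1}^2-R_j^2\mid\mathcal F_j]\le\cosh y-1+(e^y-1)H_j^2.$$
Let $h_j=\mathbb EH_{j\wedge N}^2$. Then $h_0=0$ and $h_{j+1}\le e^yh_j+\sinh(y)\,\mathbb P(N>j)$. Hence
$$h_j\le e^{(j-1)y}\sinh(y)\,\mathbb EN\le ye^{jy}\,\mathbb EN.$$
Summing the increments of $R^2$ and using $\cosh y-1\le y(e^y-1)$ gives
$$\mathbb ER_N^2-1\le y(e^y-1)\Big(1+\sum_{j=1}^{m-1}e^{jy}\Big)\mathbb EN=y(e^{my}-1)\,\mathbb EN.\qquad∎$$

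### A.2 THE LOWER BOUND IN THEOREM 3.1

Fix a $\delta$-correct auditor. Put $c=10^{-6}$ and $m=\lfloor ct^*\rfloor$. We show that $\mathbb P_\theta(\tau>m)\ge2/5$, which gives $\mathbb E_\theta\tau\ge\frac25\max\{1,ct^*\}$. Lemma A.1 covers $m=0$, so assume $m\ge1$.

**The prior.** For a blocker $p$, suppress its index and write
$$a=a_p(m),\qquad b=b_p(m),\qquad\sigma=\frac a{a+b},\qquad\epsilon=4\delta e^{4ab}.$$
By (1), $a\le2\sqrt{c\ell}$. Thus $a\le b$ and $ab\le\ell/500$, so $\epsilon\le4\delta^{124/125}\le1/4$. Since $a\le\sqrt c\,a_p(t^*)$ and $b\le b_p(t^*)$, we also have
$$\epsilon^2a^4e^{2a^2}\le16\delta^2a^4e^{10ab}\le16c^2\delta^2\omega_p(t^*).\tag{2}$$

Independently for each blocker, draw a transfer $s_p$ with

- mass $\epsilon(1-\sigma)$ at each of $a$ and $-a$;
- mass $\epsilon\sigma^2e^{-3b^2}$ at each of $b$ and $-b$;
- the remaining mass, which is at least $1/2$, at zero.

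Masses add if $a=b$. Add $s_p/\sqrt m$ to the weak endpoint's candidate utility, and subtract it from the strong endpoint's candidate utility. This affects no other pair's gains.

The transfer $-a$ destroys the blocker. So does the transfer $b$, unless $b=\sqrt\ell<\sqrt m\,\bar\gamma_p$. In that exceptional case, call $p$ *capped*.

**The prior is hard to detect.** Consider the transcript through round $\tau\wedge m$, including the auditor's random seed. Let $\mathbb P$ be its law under $\theta$ and $\mathbb Q$ its law under the prior. Expectations in this subsection are under $\mathbb P$.

Generate each edge's observations in advance, and let $N_p\le m$ count the deployments of edge $p$ in the transcript. Center its observations at $\theta$. Let $S_{p,j}$ be the sum of the first $j$ weak-minus-strong differences, divided by $\sqrt2$. This is a standard Gaussian walk. The count $N_p$ is a stopping time for the filtration that reveals this edge's observations in order, with the seed and all other edges' streams known at time zero.

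A transfer $s$ contributes the likelihood ratio
$$E_p(s)=\exp\big(s\sqrt{2/m}\,S_{p,N_p}-s^2N_p/m\big).$$
Write $R_p(s)=[E_p(s)+E_p(-s)]/2$. Then $d\mathbb Q/d\mathbb P=\prod_p(1+X_p)$, where $X_p=X'_p+X''_p$ and
$$X'_p=2\epsilon(1-\sigma)(R_p(a)-1),\qquad X''_p=2\epsilon\sigma^2e^{-3b^2}(R_p(b)-1).$$
We have $X_p\ge-1/2$ and $\mathbb EX_p=0$.

Set $x_p=\mathbb EN_p/m$. Lemma A.2 with $\lambda^2=2s^2/m$ gives $\mathbb E(R_p(s)-1)^2\le4s^4e^{2s^2}x_p$. Using (2) and $\sigma b\le a$,
$$\mathbb E(X'_p)^2\le256c^2\delta^2\omega_p(t^*)x_p,\qquad\mathbb E(X''_p)^2\le256c^2\delta^2\omega_p(t^*)x_p\,e^{-4b^2}.$$
The array $x$, supported on blockers, has row and column sums at most one. It is therefore a convex combination of indicators of packings of blockers, and $\sum_px_p\omega_p(t^*)\le\delta^{-2}$. Consequently,
$$\sum_p\mathbb EX_p^2\le1024c^2,\qquad\sum_{p\text{ capped}}\mathbb E(X''_p)^2\le256c^2\delta^4.\tag{3}$$
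For $x\ge-1/2$ we have $-\log(1+x)\le-x+x^2$. Thus $\mathrm{KL}(\mathbb P\|\mathbb Q)\le1024c^2$, and Pinsker's inequality gives $\mathrm{TV}(\mathbb P,\mathbb Q)<10^{-4}$.

**No pair is safe to name.** Let $\mathcal G$ be the event that $X_p\le1/4$ for all blockers and $X''_p\le\delta^2$ for all capped blockers. By (3) and Markov's inequality, $\mathbb P(\mathcal G^c)<10^{-7}$.

The choice of $\sigma$ gives $(1-\sigma)a=\sigma b$ and $(1-\sigma)a^2+\sigma b^2=ab$. The random walk therefore cancels in the following geometric mean:
$$E_p(-a)^{1-\sigma}E_p(b)^\sigma=e^{-abN_p/m}\ge e^{-ab}.\tag{4}$$
The weighted arithmetic–geometric mean inequality now gives, on every transcript,
$$\epsilon(1-\sigma)E_p(-a)+\epsilon\sigma^2e^{-3b^2}E_p(b)\ \ge\ \epsilon\,\sigma^\sigma e^{-3\sigma b^2-ab}\ \ge\ \tfrac23\epsilon e^{-4ab}=\tfrac83\delta.\tag{5}$$
Here we used $\sigma^\sigma\ge e^{-1/e}>2/3$ and $\sigma b^2\le ab$. If $p$ is capped, then on $\mathcal G$ the second term on the left of (5) is at most
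$$X''_p+2\epsilon\sigma^2\delta^3\le\delta^2+\delta^3\le\delta/6.$$

The posterior factors over blockers, with normalizing constants $1+X_p$. On $\mathcal G$, every original blocker thus has posterior probability at least $(5\delta/2)/(5/4)=2\delta$ of having been destroyed. Original nonblockers remain nonblockers.

Let $\mathcal R$ be the event that a pair is named by round $m$. Averaging Lemma A.1 over the prior gives $\delta\ge2\delta\,\mathbb Q(\mathcal R\cap\mathcal G)$. Hence $\mathbb P(\mathcal R)\le1/2+10^{-3}$. The answer `stable` has probability at most $1/20$ under $\theta$, so $\mathbb P(\tau>m)\ge2/5$. ∎

### A.3 THE UPPER BOUND IN THEOREM 3.1

**Lemma A.3 (One trial).** *Given $\theta$ and $\delta\le1/20$, there is a trial of at most $200(1+t^*)$ rounds that names a pair or abstains. On every market it names a nonblocker with probability at most $18\delta$. On $\theta$ it names a pair with probability at least $1/16$.*

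*Proof.* Suppose first that $t^*\gamma_*^2>\ell/25$. Take a blocker $p$ with $\gamma_p=\gamma_*$ and draw a batch of size $\lceil100t^*\rceil$ on $\{p\}$. Name $p$ if both $Y_p^s\ge\sqrt{2\ell}$. A nonblocker passes with probability at most $\delta$. Under $\theta$, both means are at least $\sqrt{2\ell}$, so $p$ passes with probability at least $1/4$.

Otherwise use Algorithm 1, which takes $4\lceil8t^*\rceil$ rounds. Note that $\sum_{p\in L}q_p=1$.

*Error.* Fix any true market, and let $\nu_p$ be the common mean of $Z_p$ and $Z'_p$. The screen has mean $D=\sum_p\sqrt{q_p}\|\nu_p\|^2$ and variance
$$\sum_pq_p(4+4\|\nu_p\|^2)\le4+4D.$$
If $D\ge8$, Chebyshev's inequality gives $\mathbb P(S\le4)\le16(1+D)/D^2\le18/D$. So $D\,\mathbb P(S\le4)\le18$ for every $D$.

If $p\in L$ is a nonblocker in the true market, then $\nu_{p1}\le-2a_p$ or $\nu_{p2}\le-2\sqrt{t^*}\bar\gamma_p$. We have $2\sqrt{t^*}\bar\gamma_p\ge\max\{2a_p,a_p+b_p\}$. In either case, $\|\nu_p\|^2\ge4a_p^2$ and
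$$\mathbb P(F_p>0)\le\bar\Phi(b_p/2+a_p)\le2\rho_pe^{-a_pb_p/2}.$$
The last step uses $\bar\Phi(x+y)\le e^{-xy}\bar\Phi(x)$ for $x,y\ge0$. Since $\sqrt{q_p}=\delta a_p^2e^{a_pb_p/2}$,
$$2\,\mathbb EF_p\le4q_pe^{-a_pb_p/2}=4\delta\sqrt{q_p}\,a_p^2\le\delta\sqrt{q_p}\,\|\nu_p\|^2.$$
Given the data, $p$ is named with probability at most $2F_p\mathbf 1\{S\le4\}$. The batches are independent, so the total error is at most $\delta D\,\mathbb P(S\le4)\le18\delta$.

*Success.* Under $\theta$, Chebyshev's inequality gives $\mathbb P(S\le4)\ge3/4$. By (1) and $t^*\gamma_*^2\le\ell/25$, every $q_p\le\delta$. Integrating the normal density over $[x,x+1]$ gives $\bar\Phi(x)\ge e^{-x^2}/7$ for $x\ge0$. Hence $\rho_p\ge\delta^{1/4}/14$ and $q_p/\rho_p\le14\delta^{3/4}\le2$.

It follows that $\mathbb EF=1$ and $\mathbb EF^2\le1+\sum_pq_p^2/\rho_p\le3$. The Paley–Zygmund inequality gives $\mathbb P(F\ge1/2)\ge1/12$. By independence, a pair is named with probability at least $1/16$. ∎

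Run independent trials at levels $\delta/(72j^2)$, for $j=1,2,\dots$, until one names a pair. Their total error is at most $\delta/2$. By (1), their expected cost under $\theta$ is at most
$$\sum_{j\ge1}(15/16)^{j-1}\,200\,(1+72j^2t^*)=O(1+t^*).$$
On alternate rounds run any $\delta/2$-correct auditor, and return the first answer from either procedure. The combination stops almost surely on every strict market and is $\delta$-correct. Its expected cost under $\theta$ remains $O(1+t^*)$. ∎

### A.4 PROOF OF COROLLARY 3.2

At $t^*$, (1) gives $1\le e^{a_pb_p}\le\delta^{-2}$. Therefore $(t^*)^2\Sigma\le\delta^{-2}\le(t^*)^2\Sigma\,\delta^{-2}$. Together with $\Sigma\le n\gamma_*^4$, this proves part 1.

For part 2, put $s=t^*\Delta^2\le4\ell$ and $y=1/(\delta\sqrt k)$. Then $a_pb_p\in[s/2,s]$ and $y=se^{a_pb_p/2}$. Hence
$$e^{s/4}-1\le se^{s/4}\le y\le se^{s/2}\le e^s-1,$$
so $\log(1+y)\le s\le4\log(1+y)$. Now apply Theorem 3.1.

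For part 3, take $t=\eta^2\ell/(25\gamma_*^2)=\eta^2T\ell/200$. By (1), $W(t)\le n\delta^{-\eta}\le\delta^{-2}$, so $t\le t^*$. The upper bound is the first inequality in (1). ∎

## B PROOF OF THE PHASE CURVE

Write $\delta=k^{-\beta}$ and $\Delta=\Delta_k$. The inverse of $r^*$ on $(1/2,\infty)$ is the continuous increasing function
$$f(r)=\begin{cases}1/2+4r,&0<r\le1/8,\\ \sqrt{8r},&1/8\le r\le1/2,\\ (\sqrt r+\sqrt{1/2})^2,&r\ge1/2.\end{cases}$$
Since $T\ge8$, rounding the sample sizes below has vanishing relative effect.

### B.1 ATTAINMENT

Fix $r>r^*(\beta)$, so that $f(r)>\beta$. The function
$$\phi(x)=\tfrac12-x^2+(x+\sqrt r)^2-(x-\sqrt r)_+^2$$
equals $f(r)$ at $x=\min\{2\sqrt r,1/\sqrt2\}$. By continuity we may fix $0<x<1/\sqrt2$ with $\phi(x)>\beta$.

**The rule.** Draw one batch of size $m=\lceil rT(\log k)/2\rceil$ on the blockers of $\theta_k$. Set
$$\mu=\Delta\sqrt{m/2}\sim\sqrt{2r\log k},\qquad Z_p^s=Y_p^s-\mu,\qquad h=x\sqrt{2\log k}.$$
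Call $p$ *flagged* if both $|Z_p^s|\ge h$, and *eligible* if both $Z_p^s\ge h$. Let $\psi(y)=\bar\Phi(h-y)+\bar\Phi(h+y)$, which increases with $|y|$. Put
$$\kappa=k\psi(0)^2=k^{1-2x^2+o(1)},\qquad U=\sqrt\kappa\log k.$$
If at most $\kappa+U$ pairs are flagged and at least $\kappa/8$ are eligible, name a uniformly random eligible pair.

Under $\theta_k$, these counts are binomial with means $\kappa$ and $\kappa/4$, and $\kappa\to\infty$. The rule therefore names a pair with probability $1-o(1)$.

**Error on an arbitrary market.** Let $\nu_p^s=\mathbb EZ_p^s$. Define the excess flag probabilities
$$e_p=\psi(\nu_p^A)\psi(\nu_p^B)-\psi(0)^2\ge0,\qquad D=\sum_pe_p.$$
Suppose $p$ does not block, say $\nu_p^A\le-\mu$. Then $e_p\ge(\psi(\mu)-\psi(0))\psi(\nu_p^B)$, and
$$\mathbb P(p\text{ eligible})\le\bar\Phi(h+\mu)\psi(\nu_p^B)\le\chi e_p,\qquad\chi=\frac{\bar\Phi(h+\mu)}{\psi(\mu)-\psi(0)}.$$
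Gaussian tail estimates give $\psi(\mu)=k^{-(x-\sqrt r)_+^2+o(1)}$, which dominates $\psi(0)=k^{-x^2+o(1)}$. Thus
$$\chi=k^{-(x+\sqrt r)^2+(x-\sqrt r)_+^2+o(1)}.$$

Let $J_p$ count the flagged pairs other than $p$. It is independent of $Z_p$, has mean at least $\kappa+D-1$, and has variance at most $\kappa+D$. For large $k$ and $D\ge4U$, Chebyshev's inequality gives
$$D\,\mathbb P(J_p\le\kappa+U)\le4(\kappa+D)/D\le5U.$$
The left side is also at most $5U$ when $D<4U$. The error is therefore at most
$$\frac8\kappa\sum_{p\text{ nonblocking}}\chi e_p\,\mathbb P(J_p\le\kappa+U)\le\frac{40\chi U}\kappa=k^{-\phi(x)+o(1)}.$$
This bound does not depend on the true market, and it is below $\delta/2$ for large $k$.

If the rule names no pair, run the auditor of Theorem 3.1 with guess $\theta_k$ and level $\delta/2$, using fresh data. By (1), it costs $O(T\log k)$ under $\theta_k$, where it is needed with probability $o(1)$. The combined auditor is $\delta$-correct and has expected cost $(r+o(1))T\log k$. Let $r\downarrow r^*(\beta)$.

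### B.2 THE CONVERSE

Assume $\beta>1/2$ and fix $0<r<r^*(\beta)$, so that $f(r)<\beta$. Put $m=\lfloor rT\log k\rfloor$ and $\mu=\Delta\sqrt m/2$. Then $\mu^2\le2r\log k$, and the ratio of the two sides tends to one.

**Removing adaptivity.** For $\nu\in(\mathbb R^2)^k$, modify $\theta_k$ as follows. At endpoint $s$ of each original blocker $p$, raise the candidate utility by $\nu_p^s/\sqrt m$ and lower the partner utility by the same amount. The gain becomes $2(\mu+\nu_p^s)/\sqrt m$. Thus $p$ fails to block if either coordinate of $\nu_p$ equals $-\mu$.

Each agent reports one utility per round and belongs to at most one original blocker. The first $m$ rounds can therefore be simulated from $m$ independent $\mathcal N(\nu_p^s/\sqrt m,1)$ variables per endpoint. When its candidate is deployed, add the next variable to the original candidate utility. When its partner is deployed, subtract the next variable from the original partner utility. All other observations have known laws.

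The normalized sums $Z_p^s\sim\mathcal N(\nu_p^s,1)$ of these variables are independent and sufficient for $\nu$. For a $\delta$-correct auditor, let $\pi_p(Z)$ be the conditional probability of naming $p$ by round $m$. This function does not depend on $\nu$. Let $\pi=\sum_p\pi_p\le1$, summing over the original blockers.

It suffices to show that $\mathbb E_0\pi\to0$ uniformly over auditors. All other answers are errors at $\theta_k$, so this gives $\mathbb P_{\theta_k}(\tau\le m)\to0$ and $\mathbb E_{\theta_k}\tau\ge(r-o(1))T\log k$.

**Case $r\le1/2$.** Let $q=\min\{2,(2r)^{-1/2}\}\in[1,2]$, so that $f(r)=1/q+2rq$. Choose $\alpha$ with
$$1/q+2r(q-1)<\alpha<\beta-2r,$$
and put $\epsilon=k^{-\alpha}$. Independently for each $p$, let $\nu_p$ equal $(\mu,-\mu)$ or $(-\mu,\mu)$ with probability $\epsilon/2$ each, and zero otherwise. The resulting law $\mathbb Q$ of $Z$ has density $\prod_p(1-\epsilon+\epsilon R_p)$ with respect to $\mathbb P_0$, where
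$$R_p=e^{-\mu^2}\cosh\big(\mu(Z_p^A-Z_p^B)\big)\ge k^{-2r}.$$
The posterior probability that $p$ does not block is
$$\frac{\epsilon R_p}{1-\epsilon+\epsilon R_p}\ge\epsilon\min\{R_p,1\}\ge k^{-\alpha-2r}.$$
By Lemma A.1, $\mathbb E_{\mathbb Q}\pi\le k^{\alpha+2r-\beta}\to0$.

It remains to compare $\mathbb Q$ with $\mathbb P_0$. The variable $R_p$ averages two Gaussian likelihood ratios, so convexity gives $\mathbb E_0R_p^q\le e^{q(q-1)\mu^2}$. Put $X=\epsilon(R_p-1)$. Since $\mathbb E_0X=0$ and $(\sqrt{1+X}-1)^2\le\min\{|X|,X^2\}\le|X|^q$,
$$1-\mathbb E_0\sqrt{1+X}\le\tfrac12\mathbb E_0|X|^q\le\tfrac12\epsilon^q(1+\mathbb E_0R_p^q)\le k^{-\alpha q+2rq(q-1)}=o(1/k).$$
The Hellinger affinity of the two product laws tends to one. Hence $\mathrm{TV}(\mathbb P_0,\mathbb Q)\to0$ and $\mathbb E_0\pi\to0$.

**Case $r>1/2$.** Put $y=\sqrt{\log k}$, so that $y\le\mu$ for large $k$. Let $\mathcal G$ be the event that $Z_p^A+Z_p^B\le2y$ for every $p$. Then $\mathbb P_0(\mathcal G^c)\le k\bar\Phi(\sqrt{2\log k})\to0$.

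Fix $p$. Consider the two alternatives $\nu_p=(-\mu,y)$ and $\nu_p=(y,-\mu)$, with all other coordinates zero. On $\mathcal G$, the average of their likelihood ratios is at least their geometric mean,
$$\exp\Big(-\tfrac12(\mu-y)(Z_p^A+Z_p^B)-\tfrac12(\mu^2+y^2)\Big)\ge e^{y^2-(\mu+y)^2/2}\ge k^{1-f(r)}.$$
Naming $p$ is wrong under both alternatives. Lemma A.1 gives $\mathbb E_0[\pi_p\mathbf 1_{\mathcal G}]\le\delta k^{f(r)-1}$. Summing over $p$ yields $\mathbb E_0\pi\le k^{f(r)-\beta}+o(1)\to0$.

Letting $r\uparrow r^*(\beta)$ completes the proof of Theorem 3.3. ∎

## C UNTUNED POOLING AND LOCAL EVIDENCE

### C.1 PROOF OF THEOREM 4.1

Let $L$ be a fixed perfect matching that shares no edge with $M$. Call a market *unsafe* if more than $\delta n/4$ pairs of $L$ do not block. Index the $2n$ entries of a batch on $L$ by $e$, and write $\mu_e$ for their means.

The probabilists' Hermite polynomials satisfy $\mathrm{He}_d(y+\xi)=\sum_j\binom djy^{d-j}\mathrm{He}_j(\xi)$. For standard normal $\xi$, orthogonality shows that $\mathrm{He}_d(y+\xi)$ has mean $y^d$ and variance at most $C_d(1+y^{2d-2})$.

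**One test.** Let $C_0\ge4$ be sufficiently large in terms of $\delta,K,d$. Draw two batches $Y,Y'$ of size $m$ on $L$. With $\bar Y$ the average entry of the first batch, set
$$z=K\bar Y,\qquad U=\delta nz^d,\qquad S=\sum_e\mathrm{He}_d(Y'_e-z).$$
Accept if $z\ge C_0n^{-1/(2d)}$ and $S\le U/8$.

Condition on any $z\ge C_0n^{-1/(2d)}$, so that $U\ge\delta C_0^d\sqrt n$. The mean of $S$ is $D=\sum_e(\mu_e-z)^d$, a sum of nonnegative terms. Its variance is at most $C_d(2n+D^{2-2/d})$, because $2-2/d\ge1$. For large $C_0$, Chebyshev's inequality gives
$$\mathbb P\big(|S-D|\ge\max\{D,U\}/16\ \big|\ z\big)\le256C_d\big(2n/U^2+U^{-2/d}\big)\le1/20.\tag{6}$$

On an unsafe market, more than $\delta n/4$ of the means $\mu_e$ are nonpositive, so $D\ge U/4$. Outside the event in (6), $S\ge3D/4>U/8$. The test therefore accepts with probability at most $1/20$.

Now suppose all gains lie in $[\Delta,K\Delta]$ and $m\ge8C_0^2\Delta^{-2}n^{-1/d}$. The average mean satisfies $\bar\mu\ge2C_0n^{-1/(2d)}$, so $\bar Y/\bar\mu$ has variance at most $1/(8C_0^2)$. With probability at least $31/32$, we have $|\bar Y/\bar\mu-1|\le2/C_0$. On this event $z\ge C_0n^{-1/(2d)}$. Since $\mu_e/(K\bar\mu)\in[K^{-2},1]$, we also have
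$$|\mu_e/z-1|^d\le(1-K^{-2}+4/C_0)^d\le\delta/32$$
for large $C_0$. Thus $D\le U/16$. By (6), the test accepts with probability at least $9/10$.

**The auditor.** At stage $j\ge1$, run $\lceil4\log(8j^2/\delta)\rceil$ independent tests with $m=2^j$. If a majority accept, name a uniformly random pair of $L$.

By Hoeffding's inequality, stage $j$ passes on an unsafe market with probability at most $\delta/(8j^2)$. These probabilities sum to at most $\delta/4$. On any other market, the random pair is wrong with probability at most $\delta/4$. Interleaving with a $\delta/2$-correct auditor gives almost-sure stopping and $\delta$-correctness.

If all gains lie in $[\Delta,K\Delta]$, the batch size is large enough from some stage $j_0\le\log_2H+O(1)$ onward. Each such stage fails with probability at most $\delta/(8j^2)\le1/4$. Stage $j$ costs $O(2^j\log(j+1))$ rounds, with constants depending on $\delta,K,d$. The expected total is therefore $O(2^{j_0}\log(j_0+1))=O(H\log\log(16H))$. ∎

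### C.2 PROOF OF PROPOSITION 4.2

For part 1, fix $m\ge1$ and a blocker $p$. Use the transfers $-a$ and $b$ of Appendix A.2, now without the cap: $a=\sqrt m\,\gamma_p$, $b=\sqrt m\,\bar\gamma_p$ and $\sigma=a/(a+b)$. Both transfers destroy $p$. Compute their likelihood ratios on exactly the first $m$ observations of each stream. Identity (4) and the arithmetic–geometric mean inequality give
$$(1-\sigma)E_p(-a)+\sigma E_p(b)\ge e^{-m\gamma_p\bar\gamma_p}.$$
Integrating over $\mathcal C_{p,m}$ yields $\mathbb P_\theta(\mathcal C_{p,m})\le\alpha_pe^{m\gamma_p\bar\gamma_p}$. For a nonblocker this probability is at most $\alpha_p$.

Put $g=\max_p\gamma_p\bar\gamma_p$ and $m=\lfloor\ell/(2g)\rfloor$. Including the answer `stable`, we obtain $\mathbb P_\theta(\tau\le m)\le\sqrt\delta+\delta<1/2$. Lemma A.1 gives the same conclusion if $m=0$. Hence $\mathbb E_\theta\tau\ge(m+1)/2\ge\ell/(4g)$.

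For part 2, raise every partner utility and lower every candidate utility by $\gamma_*/2+\eta$. For all sufficiently small $\eta>0$, the resulting market is strict and stable. Every scalar query has divergence $(\gamma_*/2+\eta)^2/2$ between the two markets.

Lemma 1 of Kaufmann et al. (2016) states that the expected total divergence of the queries is at least the binary relative entropy between the two probabilities of any event determined at stopping. Applying it to the event that a pair is named gives
$$\tfrac12(\gamma_*/2+\eta)^2\,\mathbb E_\theta\tau\ge\mathrm{kl}(1-\delta,\delta).$$
Let $\eta\downarrow0$ and use $T=8/\gamma_*^2$. ∎
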